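\documentclass[hidelinks]{amsart}
\usepackage{amssymb,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{corollary}[equation]{Corollary}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\newcommand{\K}{\mathbb K}
\newcommand{\M}{\mathbb M}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Ad}{Ad}

\begin{document}

\title[Random covers of almost optimal size]{Random $\epsilon$-covers of almost optimal size on symmetric spaces of compact type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\M$ be a $d$-dimensional symmetric space, or any Riemannian homogeneous space, of a compact connected semisimple Lie group $\K$. It is shown that there is a constant $C=C(\K)$ with the following property. If $k\geq C$ Haar-random isometries are drawn from $\K$, then almost surely, for all sufficiently small $\epsilon$, the words of length at most
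\[
\Big(1+\frac Ck\Big)\frac{d\log(1/\epsilon)}{\log(2k-1)}
\]
in these isometries and their inverses carry every point of $\M$ to an $\epsilon$-cover. The number of isometries does not depend on $\epsilon$, and the cover has at most $\epsilon^{-(1+C/k)d}$ points, against a volumetric lower bound of order $\epsilon^{-d}$. An explicit list of such words is equidistributed at scale $\epsilon$, up to a fraction $1/k$ of its mass. No spectral gap is used or proved. The main tool is a Kakeya-type separation theorem for polynomials of growing degree.
\end{abstract}

\maketitle

\section{Introduction}

The aim of this paper is to build $\epsilon$-covers of almost the least possible size from a number of random isometries that stays fixed as $\epsilon\to0$. Let $\K$ be a compact connected semisimple Lie group, and let $\M=\K/\mathbb H$ have dimension $d\geq1$ and a $\K$-invariant Riemannian metric. The main examples are the symmetric spaces of compact type, which include the spheres of dimension at least two and the group $\K$ itself. One draws $k$ independent Haar-random elements of $\K$, forms all words of length at most $\ell$ in them and their inverses, and applies the words to a point. This gives about $(2k-1)^\ell$ points, so a comparison of volumes shows that an $\epsilon$-cover requires
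\begin{equation}\label{volume}
\ell\geq(1-o(1))\frac{d\log(1/\epsilon)}{\log(2k-1)}\,.
\end{equation}
We prove that, for large fixed $k$, this bound is attained up to a factor $1+O_\K(1/k)$.

We first recall earlier work. The construction was studied by Narayanan \cite{Na} for compact groups, by Chakraborty and Narayanan \cite{CN} for spheres, and by Chakraborty \cite{Ch} for symmetric spaces. These papers follow the Landau--Russell proof \cite{LR} of the Alon--Roichman theorem \cite{AR}, and so they need an alphabet that grows as $\epsilon\to0$. In \cite{Ch}, which is our starting point, both $k$ and $\ell$ have order $d\log(1/\epsilon)$. As noted there, the logarithm of the size of the cover then exceeds the volumetric bound by a factor of order $\log\log(1/\epsilon)$.

For a fixed alphabet generating a dense subgroup, Kuperberg's version of the Solovay--Kitaev theorem gives $\ell=O(\log^{1.45}(1/\epsilon))$ \cite{Ku}. A spectral gap gives $\ell=O(\log(1/\epsilon))$ \cite{HRC}. A gap is known in simple groups when the generators have algebraic entries \cite{BG,BdS}. For Haar-random generators of $SU(2)$ it is a conjecture of Gamburd, Jakobson and Sarnak \cite{GJS}; see \cite{PiSa} for recent work.

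The limiting ratio between the required length and the right side of \eqref{volume} is the \emph{covering exponent} studied by Sarnak \cite{Sa}. The usual spectral argument bounds it only by $2$, even when the gap is the best possible. For the optimal arithmetic generators of $SO(3)$ constructed by Lubotzky, Phillips and Sarnak \cite{LPS}, and for the related golden gates, the exponent lies between $4/3$ and $2$. These sets cover almost all of the group optimally, but they leave large holes \cite{Sa,PS}. Our results show that sufficiently many random generators cover strictly better than these sets do.

The proof has three steps. First, we find a family of words whose growth rate is almost full and whose values in $\K$ are exponentially separated. The obstacle is that a polynomial of degree $n$ can be smaller than $2^{-x}$ on a set of measure $2^{-x/n}$. A union bound over $2^Q$ such polynomials therefore separates their values only at scale $2^{-O(nQ)}$. This is the loss in the Diophantine bound of Kaloshin and Rodnianski \cite{KR}. Theorem~\ref{poly} removes the factor $n$, for most members of an arbitrary family, when $Q\geq n^4$. Second, we join boundedly many such families by new random letters, which equidistributes the words outside a small exceptional set. Third, a few more random letters remove the exceptional set.

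Theorem~\ref{poly} is related to the tangency and projection estimates of Wolff \cite{Wo}, Zahl \cite{Za}, and Gan, Guo and Wang \cite{GGW}. Those results give sharp exponents when the order of tangency or the ambient dimension is fixed. We give up the sharp exponent in return for uniformity in the degree. Our proof combines Christ's method of refinements \cite{Chr} with Prony's annihilating polynomial. In Lemma~\ref{concat} we read off letters from a top Fourier coefficient, as is done in quantum signal processing \cite{Ha}. The third step adapts a doubling argument of Erd\H os and R\'enyi \cite{ER}.

\subsection{Main results}

Let $\sigma$ be the invariant probability measure on $\M$. Logarithms are to base $2$. For a finite set $\mathcal S\subset\K$, let $\ell_{\mathcal S}(\epsilon)$ be the least $\ell$ such that, for all $p,y\in\M$, some word $w$ of length at most $\ell$ in $\mathcal S\cup\mathcal S^{-1}$ satisfies $\dist(wp,y)\leq\epsilon$.

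\begin{theorem}\label{main1}
There is a constant $C=C(\K)$ such that the following holds. If $k\geq C$ and $\mathcal S$ consists of $k$ independent Haar-random elements of $\K$, then almost surely
\[
1\leq\liminf_{\epsilon\to0}\frac{\ell_{\mathcal S}(\epsilon)\log(2k-1)}{d\log(1/\epsilon)}
\leq\limsup_{\epsilon\to0}\frac{\ell_{\mathcal S}(\epsilon)\log(2k-1)}{d\log(1/\epsilon)}\leq1+\frac Ck\,.
\]
\end{theorem}

This is deduced in Section~\ref{ssec:haar} from the next theorem, in which most of the alphabet is arbitrary. Call a finite set $\mathcal A\subset\K$ \emph{admissible} if $|\mathcal A|\geq2$ and distinct elements of $\mathcal A$ act differently on every simple ideal of the Lie algebra of $\K$. For simple $\K$, this means that they are distinct modulo the center.

\begin{theorem}\label{main2}
There is a constant $C=C(\K)$ such that the following holds. Let $\mathcal A$ be admissible, let $\eta\in(0,1)$, and let $\mathcal R$ consist of $\lceil C\log(2/\eta)\rceil$ independent Haar-random elements of $\K$. There are explicit lists $\mathscr W_\epsilon$ of words in the letters of $\mathcal A$ and $\mathcal R$, without inverses, such that almost surely the following statements hold for all sufficiently small $\epsilon$.
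\begin{enumerate}
\item \emph{(Size.)} The list has at most $\epsilon^{-(1+\eta)d}$ entries. Each has at most $T$ letters from $\mathcal A$ and at most $T$ letters from $\mathcal R$, where
\[
T=(1+\eta)\frac{d\log(1/\epsilon)}{\log|\mathcal A|}\,.
\]
\item \emph{(Equidistribution.)} For every $p\in\M$ and every Borel set $E\subseteq\M$,
\[
\frac{\#\{w\in\mathscr W_\epsilon:\dist(wp,E)\leq\epsilon\}}{\#\mathscr W_\epsilon}\geq(1-\eta)\,\sigma(E)\,.
\]
In particular, $\mathscr W_\epsilon\,p$ is an $\epsilon$-cover of $\M$ for every $p$.
\end{enumerate}
As a list of formal words, $\mathscr W_\epsilon$ depends only on $\K$, $d$, $|\mathcal A|$, $\eta$ and $\epsilon$.
\end{theorem}

The proof occupies Sections~\ref{ssec:sep}--\ref{ssec:holes}. If infinitely many letters of increasing cost are allowed, the covering exponent is exactly one.

\begin{theorem}\label{main3}
Let $g_1,g_2,\dots$ be independent Haar-random elements of $\K$, and give the letters $g_i^{\pm1}$ the cost $i$. Let $V(q)$ be the number of reduced words of total cost at most $q$. Let $q(\epsilon)$ be the least $q$ for which these words carry every point of $\M$ to an $\epsilon$-cover. Then almost surely $V(q(\epsilon))=\epsilon^{-d+o(1)}$ as $\epsilon\to0$.
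\end{theorem}

This is also proved in Section~\ref{ssec:haar}.

\section{Preliminaries}

Replacing $\K$ by its universal cover, we assume that it is simply connected. We write $\sigma^\K$ for its Haar probability measure, $e$ for its identity, and $D$ for its dimension. The constants $C,c>0$ depend only on $\K$ and may change from line to line. Closed balls $B(y,\delta)\subseteq\M$ have a measure $\sigma(B_\delta)$ that does not depend on $y$ and is asymptotic to a positive multiple of $\delta^d$ as $\delta\to0$.

\subsection{Algebraic preliminaries}

Let $\mathfrak k=\bigoplus_\iota\mathfrak k_\iota$ be the decomposition of the Lie algebra of $\K$ into simple ideals. Let $\rho_\iota$ be the adjoint representation on $\mathfrak k_\iota\otimes\mathbb C$, which is unitary and irreducible. Using operator norms, put
\[
\Delta(a,a')=\min_\iota\|\rho_\iota(a)-\rho_\iota(a')\|\,.
\]
A set is \emph{$r$-separated} if $\Delta(a,a')\geq r$ for any two distinct elements of it. An admissible set is $r$-separated for some $r>0$.

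We use two classical facts. Almost every pair of elements generates a dense subgroup of $\K$ \cite{Au}. Almost every finite tuple in a connected nonsolvable Lie group freely generates a free group \cite{Ep}. Applied to the groups $\rho_\iota(\K)$, the second fact shows that any finite set of at least two reduced words in Haar-random letters is almost surely admissible.

For an irreducible unitary representation $\pi$ of $\K$, let $d_\pi$ be its dimension and $\lambda_\pi\geq0$ its Casimir eigenvalue. Weyl's law on $\K$ gives
\begin{equation}\label{weyl}
\sum_{\lambda_\pi\leq\Lambda}d_\pi^2\leq C\Lambda^{D/2}\qquad(\Lambda\geq1)\,.
\end{equation}
For a probability measure $\mu$ on $\K$, set
\[
\pi(\mu)=\int\pi\,d\mu\,,\qquad \mathsf a_\pi(\mu)=\frac{\|\pi(\mu)\|_{HS}^2}{d_\pi}\leq1\,.
\]
In a convolution, an element of $\K$ stands for the point mass at that element. By Schur's lemma, $\int\pi(g)Y\pi(g)^*\,d\sigma^\K(g)=d_\pi^{-1}\operatorname{tr}(Y)I$, and therefore
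\begin{equation}\label{schur}
\int_\K\mathsf a_\pi(\mu*g*\mu')\,d\sigma^\K(g)=\mathsf a_\pi(\mu)\,\mathsf a_\pi(\mu')\,.
\end{equation}

\subsection{Estimates on matrix coefficients}

The Tur\'an--Nazarov inequality \cite{Naz} states the following. If $P(t)=\sum_{l=1}^m\alpha_le^{i\omega_lt}$ with real $\omega_l$, and $E$ is a subset of positive measure of an interval $I$, then
\[
\sup_I|P|\leq(C'|I|/|E|)^{m-1}\sup_E|P|\,,
\]
where $C'$ is an absolute constant.

\begin{lemma}\label{sublevel}
Let $\Pi$ be a finite-dimensional unitary representation of $\K$. Every nonzero linear combination $F$ of matrix coefficients of $\Pi$ satisfies
\[
\sigma^\K\{|F|\leq t\sup|F|\}\leq C_\Pi\,t^{c_\Pi}\qquad(t>0)\,,
\]
with constants $C_\Pi,c_\Pi>0$ that do not depend on $F$.
\end{lemma}

\begin{proof}
Let $|F|$ be maximal at $g_0$. The map $Y\mapsto g_0\exp Y$ sends a fixed ball of $\mathfrak k$ onto $\K$ and has bounded Jacobian. Along each radius of the ball, $F$ is an exponential sum with real frequencies and at most $\dim\Pi$ terms, and its modulus is maximal at the origin. Apply the Tur\'an--Nazarov inequality on each radius and integrate in polar coordinates.
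\end{proof}

\begin{lemma}\label{moves}
Let $\pi$ be a fundamental representation of $\K$ or one of the $\rho_\iota$, and let $v$ be a unit highest weight vector. For $h\in\K$ with $\Delta(h,e)>0$, put
\[
F_h(u)=1-|\langle\pi(u^{-1}hu)v,v\rangle|^2\,.
\]
Then $\sigma^\K\{u:F_h(u)\leq t\,\Delta(h,e)^2\}\leq Ct^c$ for all $t>0$.
\end{lemma}

\begin{proof}
The functions $F_h$ are matrix coefficients of $1\oplus(\pi\otimes\bar\pi)^{\otimes2}$. By Lemma~\ref{sublevel}, it suffices to prove that $\sup F_h\geq c\,\Delta(h,e)^2$.

Let $\mathfrak k_\iota$ be the ideal on which $\pi$ is nontrivial. For a unit vector $z$, define $\Phi(z)\in\mathfrak k_\iota$ by $\langle\Phi(z),Y\rangle=-i\langle d\pi(Y)z,z\rangle$. This map is equivariant, and $\Phi(v)\neq0$. It is linear in the projection $zz^*$, so
\[
|\Phi(z)-\Phi(z')|^2\leq C(1-|\langle z,z'\rangle|^2)\,.
\]
Hence $|\Ad(h)Z-Z|^2\leq C\sup F_h$ for every $Z$ in the orbit of $\Phi(v)$. This orbit spans $\mathfrak k_\iota$, so $\|\rho_\iota(h)-I\|^2\leq C\sup F_h$.
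\end{proof}

\begin{lemma}\label{fourier}
If $\mu$ is the uniform measure on an $r$-separated set $A$, then every nontrivial irreducible $\pi$ satisfies
\[
\mathsf a_\pi(\mu)\leq|A|^{-1}+C\big(r^2\sqrt{\lambda_\pi}\big)^{-c}\,.
\]
\end{lemma}

\begin{proof}
Write the highest weight of $\pi$ as a combination of fundamental weights, and let $l\geq c\sqrt{\lambda_\pi}$ be the largest coefficient. A highest weight vector $v_\pi$ is a tensor product of highest weight vectors of fundamental representations. Let $F_h$ be the function of Lemma~\ref{moves} for a fundamental representation that occurs $l$ times. The character of $\pi$ then satisfies
\[
\frac{|\chi_\pi(h)|}{d_\pi}=\Big|\int\langle\pi(u^{-1}hu)v_\pi,v_\pi\rangle\,d\sigma^\K(u)\Big|
\leq\int e^{-lF_h/2}\,d\sigma^\K\leq C\big(l\,\Delta(h,e)^2\big)^{-c}\,.
\]
Finally, $\mathsf a_\pi(\mu)$ is the average of $\chi_\pi(a^{-1}a')/d_\pi$ over $a,a'\in A$.
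\end{proof}

\section{Separation of polynomial values}

In this section we show that evaluation at a random point separates most members of a family of polynomials. The scale of separation is polynomial in the reciprocal of the size of the family and in the initial separation, and the exponent does not depend on the degree.

\begin{theorem}\label{poly}
There is an absolute constant $C_0$ with the following property. Let $n\geq1$ be an integer and $Q\geq n^4$. Let $\mathcal F$ be a nonempty set of at most $2^Q$ real polynomials of degree at most $n$, with coefficients in $[-1,1]$. Suppose that any two of them differ by at least $2^{-Q}$ in some coefficient. If $f\in\mathcal F$ and $t\in[0,1]$ are independent and uniform, then
\[
\mathbb P\big(|f'(t)-f(t)|\leq2^{-C_0Q}\text{ for some }f'\in\mathcal F\setminus\{f\}\big)\leq C_0Q^32^{-n}\,.
\]
\end{theorem}

\begin{proof}
Primes do not denote derivatives in this proof. Put
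\[
L=Bn^2,\qquad X=\lceil(3B+16)Q\rceil,\qquad\tau=2^{-n},
\]
where $B\geq4$ is an absolute integer chosen at the end. Call $f$ \emph{crowded} at $t$ if $|f'(t)-f(t)|\leq2^{-X}$ for some other $f'\in\mathcal F$.

\smallskip
\emph{Step 1: pairing.} For each $t$, order $\mathcal F$ by the values at $t$, breaking ties in a fixed way. Cut the list into maximal runs whose consecutive gaps are at most $2^{-X}$. In each run, pair the first element with the second, the third with the fourth, and so on. At least half of the crowded polynomials are paired.

An \emph{incidence} is an ordered triple $(t,f,f')$ such that $f$ and $f'$ are paired at $t$. The \emph{mass} of a set of incidences is the integral over $t$ of the number of its members with first coordinate $t$, divided by $|\mathcal F|$. The probability of being crowded is at most twice the total mass.

\smallskip
\emph{Step 2: labels.} Fix an incidence and write $(f'-f)(u)=\sum_i\alpha_i(u-t)^i$. Define
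\[
\varphi(y)=\min_i\big(iy-\log|\alpha_i|\big)\qquad(y\in\mathbb R)\,.
\]
This function is concave and piecewise affine. Its slopes lie in $\{0,\dots,n\}$, and it has at most $n$ corners. Moving the center of a Taylor expansion by at most $1$ changes the largest coefficient by a factor of at most $2^{n+1}$. Hence
\[
-n-2\leq\varphi(0)\leq Q+n+1\,,\qquad\sup\varphi=-\log|\alpha_0|\geq X\,.
\]
For an integer $x$ with $Q+n+1<x<X$, let $y$ be the largest integer with $\varphi(y)\leq x$. The slope is at least $1$ until the supremum is reached, so $0\leq y\leq2X$.

Call $x$ \emph{regular} if $\varphi$ is affine on $[y-L,y+L]$. In that case its slope $j$ on this interval satisfies $1\leq j\leq n$. A corner lies in this interval for at most $2L+1$ values of $y$, and each $y$ comes from at most $n$ values of $x$. So at most $3n^2L\leq3BQ$ values of $x$ are not regular.

Next, let $m_f(x)$ be the number of members of $\mathcal F$ whose value at $t$ lies in the same half-open dyadic interval of length $2^{-x}$ as $f(t)$. Call $x$ \emph{heavy} for $f$ at $t$ if
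\begin{equation}\label{heavy}
m_f(x+L)\geq2^{-L/4}\,m_f(x)\,.
\end{equation}
The function $m_f$ is nonincreasing, with values in $[1,2^Q]$. So \eqref{heavy} fails at most $4Q/L$ times in each residue class modulo $L$, and at most $4Q$ times in all.

There are at least $(3B+12)Q$ candidates for $x$. Hence one of them is regular and is heavy for both $f$ and $f'$. Take the least such $x$, and call $(x,y,j)$ the \emph{label} of the incidence. The reversed incidence $(t,f',f)$ has the same label, and there are at most $3X^2n$ labels.

Fix a label and a dyadic interval $I\subseteq[0,1]$ of length $2^{-y}$. We claim that the incidences with this label and with $t\in I$ have mass at most $2\tau|I|$. Summing over $I$ and over the labels then bounds the probability of being crowded by $12X^2n\tau$, which proves the theorem. Suppose that the claim is false.

\smallskip
\emph{Step 3: rescaling and refinement.} Let $t_I$ be the left endpoint of $I$, and put $\tilde f(u)=2^xf(t_I+2^{-y}u)$. We describe $t\in I$ by the coordinate $a=2^y(t-t_I)\in[0,1]$. Let $\|\cdot\|_1$ be the sum of the absolute values of the coefficients of a polynomial. This norm is submultiplicative and dominates the supremum on $[0,1]$.

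For an incidence under consideration, the coefficient of $(u-a)^j$ in $\tilde f'-\tilde f$ has modulus $2^{x-\varphi(y)}\in[1,2^n]$. Regularity, used at $y\pm L$, shows that every other coefficient is smaller by a factor of at least $2^L$. Thus
\begin{equation}\label{tangent}
\tilde f'-\tilde f=b\,(u-a)^j+R\,,\qquad1\leq|b|\leq2^n,\quad\|R\|_1\leq2^{2n+1-L}\,.
\end{equation}

For each $f$, let $\Omega(f)$ be the set of $a$ at which $f$ belongs to one of these incidences. As long as some $f$ has $|\Omega(f)|<\tau$, delete it together with all incidences that contain it, and update the sets $\Omega$. Each deletion removes mass less than $2\tau|I|/|\mathcal F|$. So a nonempty family $\mathcal G$ survives. Each $f\in\mathcal G$ has $|\Omega(f)|\geq\tau$, and at each $a\in\Omega(f)$ its partner lies in $\mathcal G$.

Put $s=\lceil j/2\rceil$ and $\gamma=\tau/(4n)$, and fix $f_0\in\mathcal G$. Define a random walk $f_0,\dots,f_s$ as follows. Choose $a_i$ uniformly among the points of $\Omega(f_{i-1})$ at distance at least $\gamma$ from $a_1,\dots,a_{i-1}$. Let $f_i$ be the partner of $f_{i-1}$ at $a_i$. Given the past, $a_i$ has density at most $2/\tau$. Summing \eqref{tangent} along the walk gives
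\begin{equation}\label{walk}
\|\tilde f_s-\tilde f_0-G\|_1\leq\beta:=n2^{2n+1-L}\leq1\,,\qquad G=\sum_{i=1}^sb_i(u-a_i)^j\,,
\end{equation}
where $1\leq|b_i|\leq2^n$. Set $\beta'=3\beta(j+1)(2/\gamma)^j$. Let $G$ and $G'$ come from two independent walks. We bound the probability that $\|G-G'\|_1\leq2\beta'$ from below and from above.

\smallskip
\emph{Step 4: the lower bound.} Let $\mathcal P$ be a maximal set of possible outcomes $G$ at mutual distances greater than $\beta'$. For each $G\in\mathcal P$, fix the endpoint $f_G$ of a walk that produces it. By \eqref{walk}, $|\tilde f_G-\tilde f_0|\leq n2^n+1$ on $[0,1]$. So, for a given $a$, the values $\tilde f_G(a)$ lie in at most $4n2^n$ dyadic intervals of length $1$.

Each such interval has at most $2^{L/4}$ dyadic subintervals of length $2^{-L}$ that contain a proportion at least $2^{-L/4}$ of the values $\tilde f(a)$, $f\in\mathcal F$, lying in it. By \eqref{heavy}, there is therefore a list of at most $J=4n2^{n+L/4}$ intervals of length $2^{-L}$, depending only on $a$, which covers $\tilde f_G(a)$ whenever $a\in\Omega(f_G)$.

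Choose $z_0,\dots,z_j$ independently and uniformly in $[0,1]$. Say that $G\in\mathcal P$ is \emph{caught} if these points lie in $\Omega(f_G)$ and are at mutual distances at least $\gamma$. Each $G$ is caught with probability at least $(\tau/2)^{j+1}$.

Suppose that $G_1$ and $G_2$ are caught, and that $\tilde f_{G_1}(z_i)$ and $\tilde f_{G_2}(z_i)$ lie in the same listed interval for each $i$. Then $|G_1(z_i)-G_2(z_i)|\leq2^{-L}+2\beta\leq3\beta$. Both polynomials have degree at most $j$, so Lagrange interpolation gives $\|G_1-G_2\|_1\leq\beta'$, whence $G_1=G_2$. Thus at most $J^{j+1}$ elements are caught, and $|\mathcal P|\leq(2J/\tau)^{j+1}$.

Every outcome is within $\beta'$ of an element of $\mathcal P$, and $j+1\leq3s$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{lower}
\mathbb P(\|G-G'\|_1\leq2\beta')\geq|\mathcal P|^{-1}\geq(2J/\tau)^{-3s}\,.
\end{equation}

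\smallskip
\emph{Step 5: the upper bound.} Suppose that $\|G-G'\|_1\leq2\beta'$, where $G'=\sum_ib_i'(u-a_i')^j$. The coefficient of $u^{j-l}$ in $G-G'$ is
\[
(-1)^l\binom jl\Big(\sum_ib_ia_i^l-\sum_ib_i'(a_i')^l\Big)\,.
\]
Hence every polynomial $P$ of degree at most $j$ satisfies
\[
\Big|\sum_ib_iP(a_i)-\sum_ib_i'P(a_i')\Big|\leq2\beta'\|P\|_1\,.
\]
Fix $i$ and take $P(u)=\prod_{l\neq i}(u-a_l)\prod_l(u-a_l')$, which has degree $2s-1\leq j$. We get $|P(a_i)|\leq2^{j+1}\beta'$. Every factor of $P(a_i)$ has modulus at least $\gamma/2$, except possibly the one for the nearest $a_l'$. So each $a_i$ is within $\zeta=2^{j+1}\beta'(2/\gamma)^j$ of one of $a_1',\dots,a_s'$. Conditioning on the second walk and using the density bound, we obtain
\begin{equation}\label{upper}
\mathbb P(\|G-G'\|_1\leq2\beta')\leq(4s\zeta/\tau)^s\,.
\end{equation}

Now $2J/\tau\leq2^{L/4+O(n)}$ and $4s\zeta/\tau\leq2^{-L+O(n^2)}$, where the implied constants are absolute and do not depend on $B$. So \eqref{lower} and \eqref{upper} force $Bn^2/4\leq O(n^2)$. This is false for large $B$, and the claim follows.
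\end{proof}

\section{Equidistributed cover}

\subsection{Separated words}\label{ssec:sep}

One new random letter lets us multiply the length of a separated family of words by $n$. The logarithm of the separation scale grows in the same proportion, up to a constant factor.

\begin{lemma}\label{concat}
Let $A\subset\K$ be a nonempty $r$-separated set, let $n\geq1$, and let
\[
Q\geq\max\{n^4,\ n\log|A|,\ \log(1/r)\}\,.
\]
For Haar-random $g$ and $\boldsymbol a\in A^n$, put $W_{\boldsymbol a}=a_1ga_2g\cdots a_ng$. The expected proportion of $\boldsymbol a\in A^n$ such that $\Delta(W_{\boldsymbol a},W_{\boldsymbol a'})<2^{-CQ}$ for some $\boldsymbol a'\neq\boldsymbol a$ is at most $CQ^32^{-4n}$.
\end{lemma}

\begin{proof}
It suffices to treat a single representation $\rho=\rho_\iota$. Let $v$ be a unit vector in the root space of the highest root $\vartheta$. Let $\xi\in\mathfrak k_\iota$ be the element of the maximal toral subalgebra that acts on the root space of $\alpha$ by $i\langle\alpha,\vartheta^\vee\rangle$. The eigenvalues of $\rho(\exp\theta\xi)$ are of the form $e^{il\theta}$ with integers $|l|\leq2$, and $l=2$ occurs only on $\mathbb Cv$. Write
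\[
g=u\exp(\theta\xi)\,,\qquad\theta=2\arctan t\,,
\]
where $u$ is Haar-random and $t$ is independent and uniform in $[0,1]$.

Put $t_0=(2^n|A|)^{-C}$ with $C$ large. By Lemmas~\ref{sublevel} and~\ref{moves}, outside an event of probability $2^{-4n}$ we have
\[
|\langle\rho(au)v,v\rangle|\geq t_0\,,\qquad1-|\langle\rho(au)v,\rho(a'u)v\rangle|^2\geq t_0^2r^2
\]
for all $a\in A$ and all $a'\in A\setminus\{a\}$. Fix such a $u$, and for the moment let $\theta$ range over $\mathbb R$.

Let $\boldsymbol a\neq\boldsymbol a'$ first differ at position $i$. Removing their common prefix does not change $\|\rho(W_{\boldsymbol a})-\rho(W_{\boldsymbol a'})\|$. The matrix $\rho(a_ig\cdots a_ng)$ is a trigonometric polynomial in $\theta$, and its coefficient of degree $2(n-i+1)$ is
\[
\Big(\prod_{l>i}\langle\rho(a_lu)v,v\rangle\Big)\,\rho(a_iu)vv^*\,.
\]
The corresponding coefficient for $\boldsymbol a'$ has its range in the line spanned by $\rho(a_i'u)v$. The unit vector $\rho(a_iu)v$ is at distance at least $t_0r$ from this line. Consequently
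\begin{equation}\label{supsep}
\sup_\theta\|\rho(W_{\boldsymbol a})-\rho(W_{\boldsymbol a'})\|\geq t_0^nr\,.
\end{equation}

We have $(1+t^2)^{2n}e^{il\theta}=(1+it)^{2n+l}(1-it)^{2n-l}$. Therefore $P_{\boldsymbol a}(t)=(1+t^2)^{2n}\rho(W_{\boldsymbol a})$ is a matrix polynomial of degree at most $4n$, with coefficients of norm at most $(4n+1)2^{4n}$. By \eqref{supsep}, some coefficient $Y_{\boldsymbol a,\boldsymbol a'}$ of $P_{\boldsymbol a}-P_{\boldsymbol a'}$ has norm at least $t_0^nr/(4n+1)$.

A random choice and a union bound give a real linear functional $\psi$ on matrices, of norm at most $1$, such that
\[
|\psi(Y_{\boldsymbol a,\boldsymbol a'})|\geq c|A|^{-2n}\|Y_{\boldsymbol a,\boldsymbol a'}\|\qquad\text{for all }\boldsymbol a\neq\boldsymbol a'\,.
\]
Put $f_{\boldsymbol a}=\psi(P_{\boldsymbol a})/((4n+1)2^{4n})$. Since $n\log(1/t_0)\leq CQ$, these $|A|^n$ distinct polynomials satisfy the hypotheses of Theorem~\ref{poly}, with $4n$ and $CQ$ in place of $n$ and $Q$. For $t\in[0,1]$ we have $|f_{\boldsymbol a}(t)-f_{\boldsymbol a'}(t)|\leq\|\rho(W_{\boldsymbol a})-\rho(W_{\boldsymbol a'})\|$, so that theorem gives the result.
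\end{proof}

Fix an admissible set $\mathcal A$, and put $h=\log|\mathcal A|\geq1$. Let $u_1,\dots,u_4$ be independent and Haar-random. Let $\mu_{n,0}$ be the uniform measure on $\mathcal A$, and define
\begin{equation}\label{tower}
\mu_{n,l}=(\mu_{n,l-1}*u_l)^{*n}\quad(1\leq l\leq4)\,,\qquad\mu_n=\mu_{n,4}\,.
\end{equation}
Thus $\mu_n$ gives equal weight to $2^{hn^4}$ words. Each has $n^4$ letters from $\mathcal A$ and $n^4+n^3+n^2+n$ random letters. Four levels are used so that the degree $n$ in each new letter meets the condition $Q\geq n^4$.

\begin{proposition}\label{separated}
There is a constant $C_1=C_1(\K)$ such that, almost surely, for all sufficiently large $n$, there is a probability measure $\mu_n'$, determined by $u_1,\dots,u_4$, with
\begin{gather}
\mu_n\geq(1-4n^32^{-n})\,\mu_n'\,,\label{dominates}\\
\mathsf a_\pi(\mu_n')\leq3\cdot2^{-hn^4}\qquad\text{whenever }\lambda_\pi\geq\Lambda_n:=2^{C_1hn^4}\,.\label{flat}
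\end{gather}
\end{proposition}

\begin{proof}
Let $C\geq1$ be the constant of Lemma~\ref{concat}, and put $Q_l=C^lhn^4$. For large $n$, the set $A_0=\mathcal A$ is $2^{-Q_0}$-separated. For $1\leq l\leq4$, apply the lemma to $A_{l-1}$, with $g=u_l$ and $Q=Q_{l-1}$. This is allowed because $n\log|A_{l-1}|\leq hn^l$. Let $A_l$ consist of the products $W_{\boldsymbol a}$ for the tuples $\boldsymbol a$ that are not exceptional. It is $2^{-Q_l}$-separated.

By Markov's inequality, $|A_l|\geq(1-2^{-n})|A_{l-1}|^n$ outside an event of probability $CQ_{l-1}^32^{-3n}$. These probabilities are summable in $n$. So almost surely, for all large $n$,
\[
|A_4|\geq(1-4n^32^{-n})2^{hn^4}\geq\tfrac12\,2^{hn^4}\,.
\]
Let $\mu_n'$ be the uniform measure on $A_4$. Each element of $A_4$ has $\mu_n$-mass at least $2^{-hn^4}$, which gives \eqref{dominates}. Lemma~\ref{fourier} with $r=2^{-Q_4}$ gives \eqref{flat} if $C_1$ is large enough.
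\end{proof}

\subsection{Equidistribution outside a small set}

We now work with a parameter $\eta\in(0,\frac1{10})$. At the end it will be one tenth of the parameter in Theorem~\ref{main2}. Put
\[
m=\lceil243\,C_1D\rceil+1\,,\qquad s=\lceil\tfrac14\log(1/\eta)\rceil\,.
\]
For $\boldsymbol g=(g_1,\dots,g_m)\in\K^m$, let
\[
\tau_n(\boldsymbol g)=\mu_n*g_1*\mu_n*g_2*\cdots*\mu_n*g_m\,.
\]
Draw new independent Haar-random tuples $\boldsymbol g^0,\dots,\boldsymbol g^s$, and set $\boldsymbol g^i=\boldsymbol g^s$ for $i>s$. Let $\kappa$ be the uniform measure on $\{e,u_1,u_2\}$. With $n_i=\lfloor n/2^i\rfloor$ and $I=\lfloor\log n\rfloor$, define
\begin{equation}\label{nu}
\nu_n=\tau_{n_0}(\boldsymbol g^0)*\tau_{n_1}(\boldsymbol g^1)*\cdots*\tau_{n_I}(\boldsymbol g^I)*\kappa^{*n}\,.
\end{equation}
Each word in \eqref{nu} has at most $T_n:=\frac{16}{15}mn^4$ letters from $\mathcal A$, and at most $T_n+O_\K(n^3)$ random letters.

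Condition on $u_1,\dots,u_4$. We may assume that $u_1,u_2$ generate a dense subgroup and that the conclusion of Proposition~\ref{separated} holds for $n\geq\bar n$. Increase $\bar n$ so that $m\sum_{n\geq\bar n}4n^32^{-n}\leq\eta$, and set $\mu_n'=\mu_n$ for $n<\bar n$. Define $\tau_n'$ and $\nu_n'$ by replacing every $\mu_n$ with $\mu_n'$. The integers $n_0,\dots,n_I$ are distinct, so
\begin{equation}\label{nudom}
\nu_n\geq(1-\eta)\,\nu_n'\,.
\end{equation}
Define $\delta_n$ by $\delta_n^{-d}=2^{(1-4\eta)hT_n}$, and put
\[
F_n(x,y)=\frac{\nu_n'\{w:\dist(wx,y)\leq\delta_n\}}{\sigma(B_{\delta_n})}\qquad(x,y\in\M)\,.
\]

\begin{proposition}\label{almost}
Almost surely, for all sufficiently large $n$, the set $U_n=\{F_n<1-\eta\}$ satisfies
\[
(\sigma\times\sigma)(U_n)\leq4\eta^{-2}\delta_n^{\eta d}\,.
\]
\end{proposition}

\begin{proof}
Let $\mathsf B$ be the operator on $L^2(\M)$ that averages over balls of radius $\delta_n$. It commutes with $\K$, it has norm $1$, and $\|\mathsf B\|_{HS}^2=1/\sigma(B_{\delta_n})$. The function $F_n$ is the kernel of the operator $\phi\mapsto\int(\mathsf B\phi)(w\,\cdot)\,d\nu_n'(w)$. On the $\pi$-isotypic subspace, $\mathsf B$ has the form $I\otimes\mathsf B_\pi$, and this operator is $\pi(\nu_n')^*\otimes\mathsf B_\pi$. Write
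\[
F_n=1+F_n^{\rm low}+F_n^{\rm high}\,,
\]
where the three terms come from $\lambda_\pi=0$, from $0<\lambda_\pi\leq\Lambda_n$, and from $\lambda_\pi>\Lambda_n$.

\smallskip
\emph{Low frequencies.} The $\pi$-isotypic subspace has dimension at most $d_\pi^2$. For an orthonormal basis $(\phi_l)$ of it, the sum $\sum_l|\phi_l(x)|^2$ is $\K$-invariant, and so it equals this dimension. Hence
\begin{equation}\label{low}
\|F_n^{\rm low}\|_\infty\leq\sum_{0<\lambda_\pi\leq\Lambda_n}d_\pi^2\,\|\pi(\nu_n')\|\,.
\end{equation}

Let $n\geq\bar n$ and $\lambda_\pi\geq\Lambda_n$. By \eqref{schur} and \eqref{flat}, the expectation of $\|\pi(\tau_n'(\boldsymbol g^i))\|^2$ is at most $d_\pi3^m2^{-mhn^4}$. By Markov's inequality and \eqref{weyl}, the statement
\begin{equation}\label{band}
\|\pi(\tau_n'(\boldsymbol g^i))\|\leq\lambda_\pi^{-D}\qquad\text{for all $\pi$ with }\Lambda_n\leq\lambda_\pi\leq\Lambda_{3n}
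\end{equation}
fails with probability at most $C\Lambda_{3n}^{3D}3^m2^{-mhn^4}\leq C2^{-hn^4}$. So almost surely there is an $n_*$ such that \eqref{band} holds for all $n\geq n_*$ and all $i$.

Suppose that $\Lambda_{3n_*}\leq\lambda_\pi\leq\Lambda_n$, and let $i$ be the least index with $\Lambda_{n_i}\leq\lambda_\pi$. Then $\lambda_\pi\leq\Lambda_{3n_i}$, because $n_{i-1}\leq3n_i$ when $i\geq1$. In particular $n_i\geq n_*$. Since $\tau_{n_i}'(\boldsymbol g^i)$ is a convolution factor of $\nu_n'$, we get $\|\pi(\nu_n')\|\leq\lambda_\pi^{-D}$. The series $\sum_{\lambda_\pi>0}d_\pi^2\lambda_\pi^{-D}$ converges by \eqref{weyl}.

A nontrivial $\pi$ has no nonzero vector fixed by both $u_1$ and $u_2$. Hence $\|\pi(\kappa)\|<1$, and $\|\pi(\nu_n')\|\to0$ for each such $\pi$. By dominated convergence, the right side of \eqref{low} tends to $0$.

\smallskip
\emph{High frequencies.} Let $\lambda_\pi>\Lambda_n$. Each letter of $\boldsymbol g^0,\dots,\boldsymbol g^{s-1}$ occurs exactly once in \eqref{nu}. Integrating these letters by \eqref{schur} and using \eqref{flat}, we get, for large $n$,
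\[
\mathbb E\,\mathsf a_\pi(\nu_n')\leq\prod_{i<s}\big(3\cdot2^{-hn_i^4}\big)^m
=2^{-(1-16^{-s}-o(1))hT_n}\leq2^{-(1-2\eta)hT_n}\,.
\]
Therefore
\[
\mathbb E\|F_n^{\rm high}\|_2^2\leq2^{-(1-2\eta)hT_n}\|\mathsf B\|_{HS}^2=O_\M\big(2^{-2\eta hT_n}\big)\,.
\]
By Markov's inequality and the Borel--Cantelli lemma, almost surely $\|F_n^{\rm high}\|_2^2\leq2^{-\eta hT_n}\leq\delta_n^{\eta d}$ for large $n$.

For large $n$ we have $\|F_n^{\rm low}\|_\infty\leq\eta/2$, so $|F_n^{\rm high}|\geq\eta/2$ almost everywhere on $U_n$. Chebyshev's inequality finishes the proof.
\end{proof}

\subsection{Removal of the exceptional set}\label{ssec:holes}

\begin{proof}[Proof of Theorem~\ref{main2}]
Put $j=\lceil\log(3/\eta^2)\rceil$, and draw new independent Haar-random elements $z_1,z_1',\dots,z_j,z_j'$. We have now used
\[
4+m(s+1)+2j\leq C\log(1/\eta)
\]
random elements, as allowed. Define
\[
\nu_n^{(0)}=\nu_n\,,\qquad\nu_n^{(i)}=\tfrac12\big(\nu_n^{(i-1)}+z_i'*\nu_n^{(i-1)}*z_i\big)\,,
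\]
and define functions on $\M\times\M$ by
\[
N_0=\mathbf 1_{U_n}\,,\qquad N_i(x,y)=N_{i-1}(x,y)+N_{i-1}\big(z_ix,(z_i')^{-1}y\big)\,.
\]
From \eqref{nudom} and the definition of $U_n$, induction on $i$ gives
\begin{equation}\label{share}
\nu_n^{(i)}\{w:\dist(wx,y)\leq\delta_n\}\geq(1-\eta)^2\big(1-2^{-i}N_i(x,y)\big)\,\sigma(B_{\delta_n})\,.
\end{equation}

Let $Z_i=\iint\delta_n^{-\eta dN_i}\,d\sigma\,d\sigma$. Proposition~\ref{almost} gives $Z_0\leq1+4\eta^{-2}$ for large $n$. For fixed $(x,y)$, the pair $(z_ix,(z_i')^{-1}y)$ is uniform on $\M\times\M$. So the expectation of $Z_i$, given all earlier letters, is $Z_{i-1}^2$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $Z_i\leq n^2Z_{i-1}^2$ for all $i\leq j$ and all large $n$. Then $Z_j\leq(n^2Z_0)^{2^j}$, and
\[
(\sigma\times\sigma)\{N_j\geq3/\eta\}\leq\delta_n^{3d}(n^2Z_0)^{2^j}<\sigma(B_{\delta_n/n})^2
\]
for large $n$.

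So for \emph{every} $p,y\in\M$ there are $x'\in B(p,\delta_n/n)$ and $y'\in B(y,\delta_n/n)$ with $2^{-j}N_j(x',y')\leq\eta$. Put $\epsilon_n=(1+2/n)\delta_n$, and note that $\sigma(B_{\delta_n})/\sigma(B_{\epsilon_n})\to1$. Since $\K$ acts by isometries, \eqref{share} at $(x',y')$ gives, for large $n$,
\[
\nu_n^{(j)}\{w:\dist(wp,y)\leq\epsilon_n\}\geq(1-\eta)^3\sigma(B_{\delta_n})\geq(1-4\eta)\,\sigma(B_{\epsilon_n})\,.
\]
This holds for all $p$ and $y$, which is the covering property. Integrating it over $y\in E$, we obtain
\begin{equation}\label{final}
\nu_n^{(j)}\{w:\dist(wp,E)\leq\epsilon_n\}\geq(1-4\eta)\,\sigma(E)\,.
\end{equation}

Given $\epsilon$, let $n$ be the least integer with $\epsilon_n\leq\epsilon$. Let $\mathscr W_\epsilon$ be the list of words obtained by expanding $\nu_n^{(j)}$; they all have the same weight. There are at most $2^{hT_n}3^n2^j$ of them. Each has at most $T_n$ letters from $\mathcal A$ and at most $(1+o(1))T_n$ random letters. Since $T_n/T_{n-1}\to1$,
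\[
hT_n=\frac{1+o(1)}{1-4\eta}\,d\log(1/\epsilon)\,.
\]
We have $(1-4\eta)^{-1}<1+10\eta$. Together with \eqref{final}, this proves the theorem with $10\eta$ in place of $\eta$.
\end{proof}

\subsection{The covering exponent}\label{ssec:haar}

\begin{proof}[Proof of Theorem~\ref{main1}]
An $\epsilon$-cover has at least $1/\sigma(B_\epsilon)$ points, and there are at most $2(2k-1)^\ell$ reduced words of length at most $\ell$. This gives the lower bound.

For the upper bound, take $\eta=1/k$, and let $b\leq C\log k$ be the number of random elements in Theorem~\ref{main2}. We may assume that $b\leq k/2$. Let $\mathcal R$ consist of the last $b$ elements of $\mathcal S$. Let $\mathcal A_q$ be the set of reduced words of length $q$ in the other $k-b$ elements. Almost surely every $\mathcal A_q$ is admissible, and $|\mathcal A_q|\geq(2k-2b-1)^q$.

Condition on these $k-b$ elements and apply Theorem~\ref{main2} for every $q$. Almost surely,
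\[
\limsup_{\epsilon\to0}\frac{\ell_{\mathcal S}(\epsilon)}{d\log(1/\epsilon)}
\leq\inf_{q\geq1}\frac{(1+1/k)(q+1)}{q\log(2k-2b-1)}=\frac{1+1/k}{\log(2k-2b-1)}\,.
\]
Finally,
\[
\frac{\log(2k-1)}{\log(2k-2b-1)}=1+O\Big(\frac b{k\log k}\Big)=1+O_\K(1/k)\,.\qedhere
\]
\end{proof}

The choice $q=k$ in this proof gives the equidistributed list mentioned in the abstract.

\begin{proof}[Proof of Theorem~\ref{main3}]
Counting signed compositions gives $V(q)\leq3^q$. So $\omega=\limsup_q q^{-1}\log V(q)$ is finite, and it is clearly positive. In view of the volumetric bound, it suffices to show that
\[
\limsup_{\epsilon\to0}\frac{q(\epsilon)}{d\log(1/\epsilon)}\leq\frac1\omega\,.
\]

Fix a large $k$. At least $V(k)/(k+1)$ reduced words have one and the same cost, which is at most $k$. They involve only $g_1,\dots,g_k$. Concatenate $t$ of them, and insert between neighbours a letter from $g_1^{\pm1},g_2^{\pm1}$ that prevents cancellation. The blocks can be recovered from their cost. So we obtain an almost surely admissible set of at least $(V(k)/(k+1))^t$ reduced words, each of cost at most $t(k+2)$.

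Apply Theorem~\ref{main2} to this set with $\mathcal R=\{g_{k+1},\dots,g_{k+b}\}$, where $b=\lceil C\log(2/\eta)\rceil$. Almost surely,
\[
\limsup_{\epsilon\to0}\frac{q(\epsilon)}{d\log(1/\epsilon)}\leq(1+\eta)\,\frac{t(k+2)+k+b}{t\log\big(V(k)/(k+1)\big)}\,.
\]
Let $t\to\infty$, then let $\eta\to0$ along a sequence, and finally let $k\to\infty$ along a sequence that realizes $\omega$.
\end{proof}

The same argument applies to a given alphabet.

\begin{corollary}\label{growth}
Let $\K$ be simple, and let $\mathcal S\subset\K$ be a finite set containing $e$, with $\omega=\lim_q q^{-1}\log|\mathcal S^q|>0$. Let $\eta$ and $\mathcal R$ be as in Theorem~\ref{main2}. Almost surely, for all sufficiently small $\epsilon$, every point of $\M$ is carried to an $\epsilon$-cover by words that have at most $(1+2\eta)\,\omega^{-1}d\log(1/\epsilon)$ letters from $\mathcal S$ and $o(\log(1/\epsilon))$ letters from $\mathcal R$.
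\end{corollary}

\begin{proof}
Let $\mathcal A_q$ be a maximal subset of $\mathcal S^q$ whose elements are distinct modulo the finite center. Then $\log|\mathcal A_q|=(\omega+o(1))q$. Almost surely Theorem~\ref{main2} holds for all large $q$ at once. Let $q\to\infty$ sufficiently slowly as $\epsilon\to0$.
\end{proof}

\section{Conclusions}

A large fixed number $k$ of Haar-random isometries produces $\epsilon$-covers of size at most $\epsilon^{-(1+O_\K(1/k))d}$, at all sufficiently small scales and from every base point. Compared with \cite{Ch}, the alphabet no longer grows with $1/\epsilon$, and the factor $\log\log(1/\epsilon)$ in the exponent is replaced by a factor close to one.

The results have three limitations. First, the constant $C$ depends on $\K$, and we give no bound on how small $\epsilon$ must be. Second, Theorem~\ref{main2} allows a fraction $\eta$ of the mass to be misplaced. With equal weights it therefore does not give a Wasserstein error that is a power of $\epsilon$, as \cite{Ch} does with a growing alphabet, and it does not give a spectral gap. Third, we do not know whether the covering exponent equals one for a fixed finite number of random generators. Our loss arises because a few of the generators occur only rarely in the words that we use.

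\end{document}
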